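\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Kt}{\tilde{\mathbf{K}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fast matrix-vector products for non-stationary kernels\\ with arbitrary anisotropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multiplication by the $N\times N$ Paciorek--Schervish kernel matrix, of Mat\'ern or squared exponential type, when every site in $\R^d$ carries its own correlation ellipsoid. For $d=2,3,4$ and any $p>2d/(d+1)$, we give a randomized algorithm that attains entrywise error $\epsilon$ in the correlation matrix with $O(N^p\log^{O(1)}(1/\epsilon))$ exact real operations. It assumes nothing about the sites or about the sizes, orientations and eccentricities of the ellipsoids. In any fixed dimension, if the aspect ratios are at most $A$, we also construct an approximate factorization $BB^\top$ with $A^{(d-1)/2}\log^{O(1)}(A/\epsilon)$ nonzeros per row. At polynomially small error, both exponents are optimal within restricted classes of methods. The first is optimal among linear algorithms with limited cancellation and, for $d\le3$, among all partitions into low-rank blocks. The second is optimal among sparse factorizations $BB^\top$, for the squared exponential kernel and for Mat\'ern smoothness $\nu>(d-1)/2$. The main tool is a partition theorem for the relative orientations of lines and flats of codimension two, valid in every dimension.
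\end{abstract}

\section{Introduction}

Gaussian process regression reconstructs a function from noisy values $y$ at sites $x_1,\dots,x_N\in\R^d$ by solving $(\K+\eta^2I)\alpha=y$, where $\K$ is a kernel matrix. Iterative solvers use $\K$ only through matrix-vector products (matvecs), so the cost of one matvec is the basic quantity. When correlations vary in space, a standard model is the kernel of Paciorek and Schervish \cite{PS}. It attaches to each site a positive definite matrix $\Sigma_i$, that is, an ellipsoid giving the local correlation length in every direction.

Fast methods for stationary kernels include hierarchical low-rank formats \cite{Amb,KA}, equispaced Fourier representations \cite{GRB} and exact decompositions of Mat\'ern kernels \cite{LWG}. Strain \cite{Strain} extended the fast Gauss transform to variable scales. The closest work is that of Kielstra and Lindsey \cite{KL}, who treat the case $\Sigma_i=\sigma_i^2\Sigma_0$, in which all ellipsoids have one shape. They expand the kernel in Gaussians and interpolate in the value of $\sigma_i$. Their matvec costs $O(N\log N)$ plus the cost of a Fourier grid, whose size is polynomial in $1/\epsilon$ for Mat\'ern kernels and grows with the range of scales.

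We consider the full family, where shapes and orientations vary as well. A new obstacle appears. A small ball and a thin plate are correlated when a point lies near a hyperplane, and two needles in $\R^3$ are correlated when two lines nearly meet. Thus $\K$ can encode arbitrary incidence patterns, and distance between sites no longer identifies its low-rank blocks. We know of no earlier subquadratic bound for unrestricted $\Sigma_i$.

Put $\gamma=2d/(d+1)$. For Mat\'ern and squared exponential kernels, in exact real arithmetic, we prove the following.
\begin{itemize}
\item For $d=2,3,4$, any $p>\gamma$ and every input, a matvec costs $N^p\log^{O(1)}(1/\epsilon)$ in expectation, setup included (Theorem \ref{thm:main}). The exponents $\gamma$ are $4/3$, $3/2$ and $8/5$ for the plane, space and space-time.
\item For every $d$, aspect ratio $A$ costs a factor $A^{(d-1)/2}\log^{O(1)}(A/\epsilon)$ over linear time per matvec, whatever the range of scales. The approximation is positive semidefinite (Theorem \ref{thm:sparse}).
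\item At polynomially small $\epsilon$, the exponent $\gamma$ cannot be lowered by linear algorithms with limited cancellation, nor, for $d\le3$, by any partition into low-rank blocks (Theorem \ref{thm:lower}). The exponent $(d-1)/2$ cannot be lowered by any sparse factorization $BB^\top$, provided $\nu>(d-1)/2$ in the Mat\'ern case (Theorem \ref{thm:lowersparse}).
\end{itemize}

For the first result we interpolate in the value of $\det(\Sigma_i+\Sigma_j)$, which takes over the role of $\sigma_i$ in \cite{KL}. This requires blocks of pairs on which the determinant is nearly constant after scaling. We find them by running a pivoting procedure for all pairs at once. When $d\le4$, each pivot decision is the orientation of a point relative to a hyperplane, or of a line relative to a flat of codimension two. We show that the second kind of decision has the same exponent $\gamma$ as the first, in every dimension (Theorem \ref{thm:lines}). For intersection problems of this type in $\R^3$, the exponent $3/2$ is known from Ezra and Sharir \cite{ES3}; see also \cite{AAEKS}. We borrow from these works the use of a polynomial partition and the idea of deciding an intersection from the endpoints of a segment. In $\R^4$ the best earlier exponent known to us is $13/8$ \cite{ES4}. Our gain comes from alternating between primal and dual space.

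These are complexity results. The first algorithm has large constants, and we report no experiments. We do not bound the number of solver iterations. For $d\ge5$ and unbounded aspect ratio we obtain only a weaker subquadratic exponent (Remark \ref{rem:highd}). The lower bounds do not cover all algorithms; in particular they do not cover methods based on the FFT.

\subsection{Outline}

Section \ref{sec:prelim} fixes the kernel and the model of computation. Section \ref{sec:algo} develops the algorithm for arbitrary ellipsoids, and Section \ref{sec:sparse} the sparse factorization. Section \ref{sec:lower} states the lower bounds. Appendix \ref{app:background} lists the geometric results that we cite. Appendices \ref{app:algo}, \ref{app:sparse} and \ref{app:lower} contain the deferred proofs.

\section{Preliminaries}\label{sec:prelim}

Let $d\ge2$. An \emph{instance} consists of sites $x_i\in\R^d$ and matrices $\Sigma_i\succ0$, $i=1,\dots,N$. Its \emph{aspect ratio} is $\max_i(\lambda_{\max}(\Sigma_i)/\lambda_{\min}(\Sigma_i))^{1/2}$. The kernel matrix is
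\[
\K_{ij}=w_iw_j\,|\Sigma_i+\Sigma_j|^{-1/2}\,\varphi(r_{ij}),\qquad
r_{ij}^2=(x_i-x_j)^\top(\Sigma_i+\Sigma_j)^{-1}(x_i-x_j),
\]
where $|\Sigma|=\det\Sigma$. Throughout, $\varphi$ is either $e^{-r^2/2}$ or the Mat\'ern function of order $\nu>0$,
\begin{equation}\label{eq:matern}
\varphi(r)=\frac1{\Gamma(\nu)}\int_\R e^{-r^2/(2\chi(t)^2)}\,e^{\nu t-e^t}\,dt,\qquad \chi(t)^2=e^t/\nu .
\end{equation}
In both cases $\varphi$ is positive and decreasing, $\varphi(0)=1$, and $\varphi$ decays at least exponentially.

The weights only rescale rows and columns, so we take $w_i=|2\Sigma_i|^{1/4}$. Then
\[
\K_{ij}=\kappa_{ij}\varphi(r_{ij}),\qquad
\kappa_{ij}=\frac{|2\Sigma_i|^{1/4}|2\Sigma_j|^{1/4}}{|\Sigma_i+\Sigma_j|^{1/2}}\in(0,1].
\]
For $0<\epsilon<1/2$, we call $\Kt$ an \emph{$\epsilon$-approximation} if $|\Kt_{ij}-\K_{ij}|\le\epsilon$ for all $i,j$. For general weights this corresponds to an error of $\epsilon\sqrt{\K_{ii}\K_{jj}}$. We write $L=\log(2/\epsilon)$.

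As in \cite{KL}, we replace $\varphi$ by a sum of Gaussians:
\begin{equation}\label{eq:sum}
\sup_{r\ge0}\Big|\varphi(r)-\sum_{m=1}^{N_t}u_m\,e^{-r^2/(2\chi_m^2)}\Big|\le\frac\epsilon2,
\qquad u_m>0,\quad\sum_mu_m=1,\quad \chi_m^2\le CL,\quad N_t=O(L^2).
\end{equation}
Indeed, it is shown in \cite{KL} that the trapezoidal rule with step $\Delta t\le1$ has error $O(e^{-c/\Delta t})$ in \eqref{eq:matern}, uniformly in $r$. Take $\Delta t\asymp1/L$, drop the nodes outside $[-CL,\log(CL)]$, and normalize the weights.

We count unit-cost operations on real numbers: arithmetic, comparison, rounding, elementary functions, and root finding for polynomials of bounded degree. The constants $c,C$ and all implied constants, including those in exponents, may depend on $d$, $\nu$ and the exponent $p$ below. Any further dependence is shown by a subscript.

\section{Fast algorithm for arbitrary ellipsoids}\label{sec:algo}

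Fix $p\in(\gamma,2)$. We proceed in three stages: (1) partitioning pairs by the sign of a determinant, (2) using such partitions to pivot, and (3) interpolating on each resulting block.

\begin{defn}
A \emph{block} is a product $I\times J$ of index sets. Its \emph{size} is $\max(|I|,|J|)$. The \emph{weight} of a family of blocks is the sum of the $p$th powers of their sizes.

A real function $\Phi$ of two arguments is \emph{splittable} if the following holds. Given two lists of at most $n$ arguments, one can partition the pairs, in expected time $O(n^p)$, into blocks of total weight $O(n^p)$. Each block is labeled with one of the inequalities $\Phi\ge0$, $\Phi\le0$, valid throughout the block.
\end{defn}

Splitting every block of a partition multiplies its weight by at most a constant, and takes expected time proportional to that weight.

\subsection{Stage (1): signs of determinants}

Part (i) of the next lemma is the classical divide-and-conquer for points and hyperplanes \cite{Ch93}. Part (ii) is a refinement that lets us handle curved cells.

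\begin{lem}\label{lem:points}
(i) Given at most $n$ vectors $x$ and at most $n$ vectors $\xi$ in $\R^{d+1}$, one can partition the pairs, in time $O(n^p)$, into blocks of weight $O(n^p)$ on each of which $\operatorname{sign}\ip x\xi\in\{-1,0,1\}$ is constant.

(ii) Let $X\subset\R^{d+1}$ and $Y\subset\R^{d+1}\times\R^{d+1}$ be semialgebraic sets of complexity at most $k$. Let $\ell$ be a locally constant function on $\{(x,(\xi,\eta))\in X\times Y:\ip x\xi\ne0\}$. For lists drawn from $X$ and $Y$, one can also make $\ell$ constant on every block of nonzero sign, with time and weight $O_k(n^p)$.
\end{lem}

\begin{thm}\label{thm:lines}
For every $d\ge2$ and $p\in(\gamma,2)$, the function
\[
\Phi\big((a,b),(\xi,\eta)\big)=\ip a\xi\ip b\eta-\ip a\eta\ip b\xi,\qquad a,b,\xi,\eta\in\R^{d+1},
\]
is splittable.
\end{thm}

Both proofs are in Appendix \ref{app:algo}. Projectively, $(a,b)$ is a line and $(\xi,\eta)$ is a flat of codimension two. Each has $2d-2$ parameters, yet the exponent is that of objects with $d$ parameters. The idea is as follows. If the flat misses a contractible cell, the angle around it has a continuous branch there. The orientation of a segment in the cell can then be read from its two endpoints, which is a task for Lemma \ref{lem:points}.

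\subsection{Stage (2): pivoting}

Factor $\Sigma_i=R_iR_i^\top$ with $R_i$ square. For a pair $(i,j)$, let $g_1,\dots,g_{2d}$ be the columns of $G=[R_i\ R_j]$, and let $g_0=x_i-x_j$. Then $GG^\top=\Sigma_i+\Sigma_j$. A \emph{comparison} asks for a valid weak inequality between
\begin{equation}\label{eq:comparison}
|\det(G_T,g_k)|\quad\text{and}\quad\tau\,|\det(G_T,g_l)|.
\end{equation}
Here $G_T$ consists of $d-1$ columns of $G$, the indices $k,l$ lie in $\{0,\dots,2d\}$, and $\tau>0$.

\begin{lem}\label{lem:compare}
For $d\le4$, the difference of the two quantities in \eqref{eq:comparison} is splittable.
\end{lem}

\begin{proof}
It suffices to split the two functions $\det(G_T,g_k\pm\tau g_l)$. The last column has the form $v_i-v_j'$, with $v_i$ depending only on $i$ and $v_j'$ only on $j$. Up to sign, the function therefore equals
\begin{equation}\label{eq:homog}
\det\begin{pmatrix}G_T&v_i&v_j'\\0&1&1\end{pmatrix}.
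\end{equation}
Each of the $d+1\le5$ columns depends on one index only, so one of the two indices owns at most two columns. If it owns one, \eqref{eq:homog} is an inner product in $\R^{d+1}$, and Lemma \ref{lem:points} applies. If it owns two columns $a,b$, then \eqref{eq:homog} equals $\Phi((a,b),(\xi,\eta))$. Here $\xi,\eta$ is a suitably scaled basis of the orthogonal complement of the other columns, or $\xi=\eta=0$ if those columns are dependent. Theorem \ref{thm:lines} applies.
\end{proof}

Comparisons identify $d$ columns of $G$ of locally maximal volume. These determine $|\Sigma_i+\Sigma_j|$ and $r_{ij}$ up to constant factors, which gives the following partition.

\begin{lem}\label{lem:partition}
Let $d\le4$. In expected time $N^pL^{O(1)}$ one can partition $\{1,\dots,N\}^2$ into blocks of total weight $N^pL^{O(1)}$, each of one of two kinds. On a \emph{negligible} block, $\kappa_{ij}\le\epsilon$. An \emph{admissible} block comes with a number $\rho>0$ and a set $\mathcal M\subset\{1,\dots,N_t\}$ such that, throughout the block,
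\[
1\le\frac{|\Sigma_i+\Sigma_j|}{\rho\,|\Sigma_i|}\le C,\qquad
r_{ij}^2\le CL\chi_m^2\ \ (m\in\mathcal M),\qquad
e^{-r_{ij}^2/(2\chi_m^2)}\le\frac\epsilon4\ \ (m\notin\mathcal M).
\]
\end{lem}

The proof is in Appendix \ref{app:algo}.

\subsection{Stage (3): interpolation by value}

\begin{lem}\label{lem:rank}
On an admissible block $I\times J$, the matrix $\K$ has an $\epsilon$-approximation $UV^\top$ of rank $O(L^{d(d+3)/2})$. The factors can be computed in time $(|I|+|J|)L^{O(1)}$. The same approximation also has factors, with no more columns, that satisfy
\begin{equation}\label{eq:stable}
\sum_k|U_{ik}||V_{jk}|\le L^{O(1)}\,\frac{\kappa_{ij}}{1+r_{ij}} .
\end{equation}
\end{lem}

The proof is in Appendix \ref{app:algo}. We use \eqref{eq:stable} only to place the algorithm in the class covered by our lower bound.

\subsection{Explicit algorithm and cost}

The algorithm computes the sum \eqref{eq:sum} and the partition of Lemma \ref{lem:partition}. It discards the negligible blocks and factors the admissible ones by Lemma \ref{lem:rank}. A matvec is then performed block by block. Since $\sum(|I|+|J|)$ is at most twice the weight, we have proved our main result.

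\begin{thm}\label{thm:main}
Let $d\in\{2,3,4\}$ and $p>2d/(d+1)$. For every instance and every $\epsilon\in(0,1/2)$, one can construct in expected time
\[
O\big(N^p\log^C(2/\epsilon)\big),\qquad C=C(d,\nu,p),
\]
an $\epsilon$-approximation $\Kt$ that is partitioned into blocks of rank $O(L^{d(d+3)/2})$. The same bound holds for the storage and for the cost of each product $\Kt\alpha$.
\end{thm}

Only the running time is random. If a solver needs a positive semidefinite matrix, it can use $\frac12(\Kt+\Kt^\top)+N\epsilon I$, which is within $2N\epsilon$ of $\K$ in operator norm.

\begin{rem}\label{rem:highd}
For any $d$, Laplace expansion writes \eqref{eq:homog} as an inner product in $\R^k$ with $k=\binom{d+1}{\lfloor(d+1)/2\rfloor}$. Using Lemma \ref{lem:points} in that dimension, the same proof gives Theorem \ref{thm:main} for every $d$ and $p>2-2/k$. To reach $\gamma$ for $d\ge5$ by our method, one would need the analogue of Theorem \ref{thm:lines} for larger determinants. We leave this open.
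\end{rem}

\section{Sparse factorization at bounded aspect ratio}\label{sec:sparse}

Now let $d\ge2$ be arbitrary and let the aspect ratio be at most $A$. Put $L_A=\log(2A/\epsilon)$ and $\delta=A^{-1/2}$.

Replacing every $\Sigma_i$ by $\chi^2\Sigma_i$ preserves $\kappa_{ij}$ and the aspect ratio, and divides $r_{ij}$ by $\chi$. By \eqref{eq:sum}, it is therefore enough to treat the squared exponential kernel. This kernel is a Gram matrix of unit vectors:
\begin{equation}\label{eq:gram}
\kappa_{ij}e^{-r_{ij}^2/2}=\int_{\R^d}f_i\overline{f_j}\,d\omega,\qquad
f_i(\omega)=\pi^{-d/4}|\Sigma_i|^{1/4}e^{-\omega^\top\Sigma_i\omega/2-\mathrm i\,\omega\cdot x_i}.
\end{equation}

\subsection{Tiling of Fourier space}

We expand the $f_i$ in a tight frame. The construction is that of curvelets and shearlets \cite{CD,GL}, except that the angular width is $\delta$ at all frequencies. This width balances two extremes: a ball needs about $\delta^{-(d-1)}$ directions, and a plate needs about $(A\delta)^{d-1}$ translates.

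Let $\psi_0(t)=e^{-1/(1-t^2)}$ for $|t|<1$, and $\psi_0(t)=0$ otherwise. Put $\psi=\psi_0/(\sum_{k\in\Z}\psi_0(\cdot-k)^2)^{1/2}$. For $a=1,\dots,d$, let $c_a(\omega)$ be the functions $\psi_0(|\omega|^2/(2d\omega_a^2))$, normalized so that $\sum_ac_a^2=1$. A \emph{tile} is a triple $T=(a,\lambda,k)$ with $\lambda\in2^\Z$, $k\in\Z^{d-1}$ and $|k|_\infty\le1+\sqrt{2d}/\delta$. Its window is
\[
\Psi_T(\omega)=c_a(\omega)\,\psi\Big(\log_2\frac{|\omega|}\lambda\Big)\prod_{l\ne a}\psi\Big(\frac{\omega_l}{\delta\omega_a}-k_l\Big).
\]
Then $\sum_T\Psi_T^2=1$ away from the origin.

Define the linear map $\omega=M_Tu$ by $\omega_a=\lambda u_a$ and $\omega_l=\lambda\delta(k_lu_a+u_l)$ for $l\ne a$. The function $\Psi_T(M_Tu)$ vanishes unless $c\le|u_a|\le2$ and $|u_l|\le|u_a|$ for all $l$. Its support thus lies in $(-\pi,\pi)^d$. By Parseval's identity for Fourier series, \eqref{eq:gram} equals $\sum_T\sum_{n\in\Z^d}b_i(T,n)b_j(T,n)$, where
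\[
b_i(T,n)=(2\pi)^{-d/2}|\det M_T|^{1/2}\int(\Psi_Tf_i)(M_Tu)\,e^{\mathrm i\,n\cdot u}\,du .
\]
These coefficients are real because $\Psi_T$ is even.

\subsection{Truncation and cost}

\begin{lem}\label{lem:sparse}
For each $i$ one can compute a vector within $\ell^2$ distance $\epsilon$ of the unit vector $b_i$. The time and the number of nonzero entries are both at most $A^{(d-1)/2}L_A^{O(1)}$.
\end{lem}

The proof is in Appendix \ref{app:sparse}. Apply the lemma with tolerance $\epsilon/6$ to each term of \eqref{eq:sum}. Multiply the resulting vectors by $\sqrt{u_m}$ and concatenate them to form row $i$ of $B$. Columns are matched by sorting their labels $(m,T,n)$. This proves the following.

\begin{thm}\label{thm:sparse}
For every $d\ge2$ and every instance of aspect ratio at most $A$, there is a real matrix $B$ such that $BB^\top$ is an $\epsilon$-approximation and each row of $B$ has at most
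\[
s=O\big(A^{(d-1)/2}\log^C(2A/\epsilon)\big)
\]
nonzero entries. It can be constructed deterministically in time $O(Ns\log(2N))$. A matvec with $BB^\top$ then costs $O(Ns)$.
\end{thm}

\section{Lower bounds}\label{sec:lower}

A \emph{linear circuit} is a directed acyclic graph whose sources hold the inputs $\alpha_j$ and whose sinks hold the outputs. Every node other than a source forms a linear combination of its predecessors. The graph and the coefficients may depend arbitrarily on the instance.

\begin{defn}
Let $H$ be the depth of a circuit, and let $W$ be the matrix that it computes when every coefficient is replaced by its absolute value. For $\Lambda\ge1$, the circuit has \emph{cancellation at most $\Lambda$} if
\[
H\,W_{ij}\le\Lambda\,\frac{\kappa_{ij}}{1+r_{ij}}\qquad\text{for all }i,j .
\]
\end{defn}

The matrix $W$ is the one that appears in componentwise bounds on rounding error. The definition allows nested bases and overlapping blocks, and it allows $W$ to decay far more slowly than $\K$. By \eqref{eq:stable}, the approximation in Theorem \ref{thm:main} has a circuit of depth two with $N^pL^{O(1)}$ edges and cancellation $L^{O(1)}$.

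\begin{thm}\label{thm:lower}
Let $d\ge2$. For all large $N$ there is an instance, of aspect ratio $O(N^{2/(d+1)}\log^2N)$, such that every $N^{-3}$-approximation $\Kt$ has the following properties.

(a) Every circuit for $\Kt$ with cancellation at most $\Lambda$ has at least $N^\gamma/(\Lambda\log N)^C$ edges.

(b) If $d\le3$, every partition of $\Kt$ into blocks $I\times J$ satisfies
\[
\sum(|I|+|J|)\operatorname{rank}\Kt_{I\times J}\ge N^{\gamma-o(1)} .
\]
\end{thm}

Up to logarithms, this aspect ratio is the one at which $NA^{(d-1)/2}$ reaches $N^\gamma$. The instance is a random configuration of points and slabs, as used by Chazelle \cite{Ch97} for range searching. Part (a) is a weighted form of Nechiporuk's argument for monotone circuits; see \cite{JS}.

\begin{thm}\label{thm:lowersparse}
Let $d\ge2$, and let $\varphi$ be the squared exponential or a Mat\'ern function with $\nu>(d-1)/2$. For all large $A$ and all $N\ge CA^d$ there is an instance of aspect ratio $A$ with the following property. If $B$ is real and $BB^\top$ is an $A^{-d}$-approximation, then $B$ has at least $cNA^{(d-1)/2}$ nonzero entries.
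\end{thm}

This is an uncertainty principle, in the spirit of \cite{DS}, between balls and plates. Both theorems are proved in Appendix \ref{app:lower}.

\appendix
\part*{Appendices}

\section{Background from computational geometry}\label{app:background}

The \emph{complexity} of a semialgebraic set bounds the number and the degrees of its defining polynomials. We use three standard results.

\medskip\noindent
\textbf{Cuttings} \cite{Ch93}. Given $n$ affine functions on $\R^d$ and $r\ge1$, one can partition $\R^d$ in time $O_r(n)$ into $O(r^d)$ relatively open, possibly unbounded simplices. On each simplex, all but at most $n/r$ of the functions have constant sign.

\medskip\noindent
\textbf{Polynomial partitions} \cite{Guth,AAEZ}. Let a list of $n$ flats of dimension at most $d-2$ in $\R^d$ be given, with repetitions allowed, and let $D\ge1$. In expected time $O_D(n)$ one can find a nonzero polynomial $f$ of degree at most $D$ such that each of the $O(D^d)$ connected components of $\{f\ne0\}$ meets $O(n/D^2)$ of the flats. These components are called \emph{cells}.

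\medskip\noindent
\textbf{Sets of bounded complexity} \cite{BPR}. In fixed dimension, quantifier elimination and the computation of connected components take a bounded number of operations on such sets, and produce sets of bounded complexity. The same is true of triangulating a cube compatibly with a semialgebraic subset. A triangulation is a semialgebraic homeomorphism from a finite simplicial complex onto the cube, under which the subset is a union of images of open simplices. We call these images open simplices too.

\section{Proofs for Section \ref{sec:algo}}\label{app:algo}

\begin{proof}[Proof of Lemma \ref{lem:points}]
(i) The rows with $x=0$ form a finished block. Rescale every other $x$ by a positive factor so that it lies on a facet of $[-1,1]^{d+1}$, and assign it to one such facet. In the affine hull of each facet, take a cutting for the functions $\ip\cdot\xi$. For each simplex $\sigma$ and each sign, the points in $\sigma$ and the vectors $\xi$ having that constant sign on $\sigma$ form a finished block.

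Divide the points of each simplex into groups of at most $\lceil n/r^d\rceil$. The remaining pairs then form $O(r^d)$ blocks, each with at most $n/r$ columns. Repeat the construction in each of them with rows and columns exchanged. If $n\ge r^{d+1}$, this leaves $O(r^{2d})$ unfinished blocks of size $O(n/r^{d+1})$. Their weight is $O(r^{2d-(d+1)p}n^p)$. Since $p>\gamma$, this is at most $n^p/2$ for a large constant $r$. The time spent and the weight of the finished blocks are $O_r(n^p)$. Recurse on the unfinished blocks, cutting those of size below $r^{d+1}$ into single pairs. Summing a geometric series proves (i).

(ii) Every finished block of nonzero sign lies in a product $X'\times Y'$ of sets of bounded complexity on which $\ip x\xi\ne0$. One factor is the cone over a simplex $\sigma$, and the other is the set of all vectors having the given sign on $\sigma$. For a single pair, both factors are points. Subdivide the rows by the components of $X\cap X'$, and the columns by the components of $Y\cap(Y'\times\R^{d+1})$. This gives $O_k(1)$ blocks. Each lies in a connected set on which $\ell$ is locally constant, hence constant.
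\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lines}]
Call a block \emph{settled} if $\Phi$ does not take both a positive and a negative value on it. Its label can be read from the sum of $\Phi$ over the block. This sum takes linear time to compute, because $\Phi=\ip{a\wedge b}{\xi\wedge\eta}$.

Let $D$ be a large integer. Steps 1--3 describe one reduction, applied to $m\le n$ rows and $m'\le n$ columns. Rows with $a\wedge b=0$ and columns with $\xi\wedge\eta=0$ form two settled blocks, which we remove first.

\emph{Step 1: cutting the lines.} To a column associate the linear map $\zeta(x)=\ip x\xi+\mathrm i\ip x\eta$. In the affine hull of a facet of $[-1,1]^{d+1}$, its zero set is empty or a flat of dimension $d-2$. For each facet, take a polynomial partition $f$ of degree at most $D$ for these $m'$ flats.

The plane spanned by a row $(a,b)$ meets the boundary of the cube in a polygon with $O(1)$ edges. Assign each edge to a facet containing it. We claim that an edge can be cut into at most $D+1$ segments, each lying in the closure of one cell, even if $f$ vanishes on the edge.

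To see this, parametrize the edge affinely as $x(t)$, and choose $v$ parallel to the facet with $f(x(0)+v)\ne0$. Write $f(x(t)+sv)=s^kf_1(t,s)$ with $f_1(\cdot,0)\not\equiv0$, and cut at the roots of $f_1(\cdot,0)$. Over an open interval without roots, $f(x(t)+sv)\neq0$ on a region $0<s<s_0(t)$ with $s_0$ positive and continuous. This region is connected, so it maps into one cell. The closure of that cell contains the segment, as claimed.

Call these segments \emph{pieces}, and assign each to such a cell. There are $O(mD)$ pieces in total. Orient each polygon so that, for every segment $[a',b']$ along it, $a'\wedge b'$ is a positive multiple of $a\wedge b$. Then
\begin{equation}\label{eq:imag}
\operatorname{sign}\Phi=\operatorname{sign}\operatorname{Im}\big(\overline{\zeta(a')}\,\zeta(b')\big).
\end{equation}
Say that a segment $[a',b']$ and a column form an \emph{active} pair if $\ip{a'}\xi>0\ge\ip{b'}\xi$. If $\xi$ is not orthogonal to both $a$ and $b$, then $\ip\cdot\xi$ is positive on exactly one arc of the polygon. So exactly one piece is active with that column, and the same holds for any finer subdivision. If $\ip a\xi=\ip b\xi=0$, then $\Phi=0$, and Lemma \ref{lem:points}(i) collects these pairs into settled blocks.

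It remains to partition the active pairs. A nonempty block of active pairs contains at most one segment from each polygon, so it is a block of the original problem. Call an active pair \emph{near} if $\zeta$ has a zero in the cell of the piece, and \emph{far} otherwise.

\emph{Step 2: far pairs.} In the hull of each facet, triangulate $[-2,2]^d$ compatibly with $\{f=0\}$. Fix a cell $\Omega$. Each of its pieces is covered by the closures of the open simplices $U\subset\Omega$. So it can be cut into $O_D(1)$ segments, each assigned to one $\overline U$ that contains it.

Fix such a $U$ and a point $x_U\in U$. The maps $\zeta$ without zeros in $U$ fall into two semialgebraic classes, according to whether $\operatorname{Re}\zeta(x_U)\ge0$. Let $Y$ be either class. On $Y$, the argument of $\zeta(x_U)$ has a continuous branch. Since $U$ is simply connected, continuation along paths gives a branch $\theta(x,\zeta)$ of $\arg\zeta(x)$ that is jointly continuous on $U\times Y$.

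This branch extends continuously to every $(x_0,\zeta_0)\in\overline U\times Y$ with $\zeta_0(x_0)\ne0$. Indeed, choose a product neighborhood $O\times O'$ of this point that carries a continuous local branch $\theta_0$. We may take $O\cap U$ connected, since $(\overline U,U)$ is homeomorphic to a closed simplex and its interior. For $\zeta\in O'$, the difference $\theta-\theta_0$ is constant on $O\cap U$. It equals its value at a fixed point of $O\cap U$, and so depends continuously on $\zeta$.

Let $\ell(x,\zeta)$ be the integer nearest to $\theta(x,\zeta)/\pi$. It is locally constant on the part of $\overline U\times Y$ where $\ip x\xi\ne0$. There it is even exactly when $\ip x\xi>0$.

Now take the segments $[a',b']$ assigned to $\overline U$, and the columns in $Y$ that have no zero in $\Omega$. By Lemma \ref{lem:points}, partition these pairs so that the signs of $\ip{a'}\xi$, $\ip{b'}\xi$ and $\ip{b'}\eta$ are constant on each block, as are $\ell(a',\zeta)$ and $\ell(b',\zeta)$ where defined. Keep the active blocks. Each of them is settled:
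\begin{itemize}
\item If $\ip{b'}\xi=0$, then $\Phi$ has the sign of $\ip{b'}\eta$, by \eqref{eq:imag}.
\item If $\ip{b'}\xi<0$, then $\ell(a',\zeta)\ne\ell(b',\zeta)$ by parity. For a pair with $\Phi\ne0$, the map $\zeta$ has no zero on $[a',b']$. So $\theta$ is continuous and strictly monotone along the segment, and by \eqref{eq:imag} it increases exactly when $\Phi>0$. Hence $\Phi$ has the sign of $\ell(b',\zeta)-\ell(a',\zeta)$.
\end{itemize}
Thus the far pairs are partitioned into settled blocks, with time and weight $O_D(n^p)$.

\emph{Step 3: near pairs.} Divide the pieces of each cell into groups of at most $\lceil m/D^{d-1}\rceil$. There are $O(D^d)$ groups. Pair each group with the $O(m'/D^2)$ columns that have a zero in its cell, and call the result an \emph{array}. The near pairs are the disjoint union of the active pairs of the arrays.

\emph{Step 4: duality and recursion.} Start with at most $n$ rows and $n$ columns, where $n\ge D^{d+1}$, and perform the reduction. The function $\Phi$ is symmetric under $(a,b)\leftrightarrow(\xi,\eta)$. So we may perform the reduction again on all pairs of each array, with rows and columns exchanged. Use Lemma \ref{lem:points}(i) to restrict the new settled blocks to the pairs that were active in the first reduction. So far, the time and the settled weight are $O_D(n^p)$.

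What remains are the doubly active pairs in $O(D^{2d})$ arrays of size $O(n/D^{d+1})$. Double activity is decided by four signs of inner products. Four applications of Lemma \ref{lem:points}(i) therefore partition these pairs into blocks of total weight at most
\[
C\,D^{2d}\,(n/D^{d+1})^p .
\]
The constant $C$ does not depend on $D$. Since $p>\gamma$, we can fix $D$ so that this weight is at most $n^p/2$. The blocks obtained are instances of the original problem, with no side conditions. Recurse on them, cutting those of size below $D^{d+1}$ into single pairs. A geometric series bounds the total weight and the expected time by $O(n^p)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:partition}]
For a $d$-element set $S\subset\{1,\dots,2d\}$, put $\Delta_S=|\det G_S|$. For $S_0=\{1,\dots,d\}$ we have $\Delta_{S_0}^2=|\Sigma_i|>0$. Call two sets adjacent if they share $d-1$ elements.

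\emph{The pivot.} Compare $\Delta_S$ with $\Delta_{S'}$ for all adjacent $S,S'$. On each resulting block, direct the edge between $S$ and $S'$ toward the set certified to be weakly larger. Choose $S$ in a strongly connected component that is reachable from $S_0$ and has no outgoing edge. The values $\Delta$ agree within that component. Hence, throughout the block, $\Delta_S\ge\Delta_{S_0}>0$ and $\Delta_S\ge\Delta_{S'}$ for every adjacent $S'$. By Cramer's rule,
\[
G_S^{-1}(\Sigma_i+\Sigma_j)G_S^{-\top}=I+ZZ^\top,
\]
where $Z$ is a $d\times d$ matrix with entries in $[-1,1]$. With $z=G_S^{-1}g_0$, it follows that
\begin{equation}\label{eq:pivot}
\Delta_S^2\le|\Sigma_i+\Sigma_j|\le(1+d^2)^d\Delta_S^2,\qquad
\frac{|z|^2}{1+d^2}\le r_{ij}^2\le|z|^2 .
\end{equation}

\emph{The determinant.} Take a directed path of length $O(1)$ from $S_0$ to $S$. Along each edge, the ratio of the values $\Delta$ is at least one. Locate it by binary search among $1,2,4,\dots,2^K$, where $K=O(L)$ and $2^K\ge2^d\epsilon^{-2}$. Since $|\Sigma_j|\le|\Sigma_i+\Sigma_j|$, we have $\kappa_{ij}\le2^{d/2}(\Delta_{S_0}/\Delta_S)^{1/2}$. So the block is negligible if some ratio is certified to be at least $2^K$. Otherwise each ratio is known within a factor of two, and \eqref{eq:pivot} provides $\rho$.

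\emph{The distance.} By Cramer's rule, comparing a coordinate $|z_k|$ with a constant has the form \eqref{eq:comparison}. Locate each $|z_k|$ by binary search among the thresholds $\tau_m=2\chi_m\sqrt{(1+d^2)L}$. Let $\mathcal M$ consist of those $m$ for which $|z_k|\le\tau_m$ is certified for all $k$. By \eqref{eq:pivot}, $r_{ij}^2\le d\tau_m^2$ for $m\in\mathcal M$, and $r_{ij}^2\ge4L\chi_m^2$ for $m\notin\mathcal M$. These are the required bounds.

The procedure has $O(1+\log L)$ rounds of comparisons. By Lemma \ref{lem:compare}, each round multiplies the weight by at most a constant. The weight and the expected time are therefore $N^pL^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
Put
\[
P_{ij}=\frac{|\Sigma_i+\Sigma_j|}{\rho|\Sigma_i|},\qquad Q_{ij}=P_{ij}r_{ij}^2,\qquad
e_{ij}=\kappa_{ij}P_{ij}^{1/2}=\frac{2^{d/2}}{\sqrt\rho}\Big(\frac{|\Sigma_j|}{|\Sigma_i|}\Big)^{1/4}.
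\]
The matrix $(e_{ij})$ has rank one, and $e_{ij}\le C\kappa_{ij}\le C$. By \eqref{eq:sum} and admissibility, $\K_{ij}$ is within $3\epsilon/4$ of
\[
e_{ij}\sum_{m\in\mathcal M}u_m\,h(P_{ij},Q_{ij}/\chi_m^2),\qquad h(P,y)=P^{-1/2}e^{-y/(2P)} .
\]
The arguments of $h$ lie in $[1,C]\times[0,CL]$.

For $y\ge0$, the function $h(\cdot,y)$ is analytic and bounded by $\sqrt2$ on $\operatorname{Re}P\ge1/2$. Chebyshev interpolation in $P$ at $O(L)$ nodes therefore has error at most $c\epsilon$, for any fixed $c>0$ \cite[Theorem 8.2]{Tref}. At each node, replace the exponential by its Taylor polynomial in $y$ of degree $O(L)$. Since the Lebesgue constant is $O(1+\log L)$, this adds an error of at most $c\epsilon$.

We obtain an $\epsilon$-approximation $e_{ij}\Pi(P_{ij},Q_{ij})$, where $\Pi$ is a polynomial of degree $O(L)$ and $|\Pi(P_{ij},Q_{ij})|\le2$. For fixed $i$, the adjugate formula shows that $P_{ij}$ and $Q_{ij}$ are polynomials of degree at most $d+1$ in the $d(d+3)/2$ coordinates of $(x_j,\Sigma_j)$. Expanding in monomials of these coordinates gives the rank bound and the factors, in time $L^{O(1)}$ per row and per column.

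It remains to prove \eqref{eq:stable}. If $\mathcal M$ is empty, the approximation is zero. Otherwise $r_{ij}\le CL$, because $\chi_m^2\le CL$. Among the columns of $(\Pi(P_{ij},Q_{ij}))$, choose a basis of their span with maximal volume. By Cramer's rule, every column has coefficients in $[-1,1]$ in this basis. Scaling by $e_{ij}$ gives factors with $\sum_k|U_{ik}||V_{jk}|\le L^{O(1)}\kappa_{ij}$, and \eqref{eq:stable} follows.
\end{proof}

\section{Proof of Lemma \ref{lem:sparse}}\label{app:sparse}

We drop the index $i$. It suffices to reach error $O(\epsilon)$. Let $\sigma_1^2\le\dots\le\sigma_d^2$ be the eigenvalues of $\Sigma$, so that $\sigma_d\le A\sigma_1$.

\emph{Coefficients in one tile.} Put $H=M_T^\top\Sigma M_T$, $P=(I+H)^{1/2}$ and $y=M_T^\top x$. The substitution $u=P^{-1}v$ gives
\[
b(T,n)=C\,\frac{(\det H)^{1/4}}{\det P}\,\hat F\big(P^{-1}(y-n)\big),\qquad
F(v)=F_0(P^{-1}v)\,e^{-|v|^2/2},\quad F_0(u)=\Psi_T(M_Tu)\,e^{|u|^2/2}.
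\]
The function $\psi_0$ belongs to the Gevrey class of order two. This class is closed under products and compositions. The map $u\mapsto M_Tu/\lambda$ has bounded coefficients, and $\omega_l/(\delta\omega_a)-k_l=u_l/u_a$. Hence $|\partial^\beta F_0|\le C^{|\beta|+1}|\beta|!^2$, uniformly in $T$ and $\delta$.

Since $\|P^{-1}\|\le1$, the Leibniz rule gives $|\partial^\beta F(v)|\le C^{|\beta|+1}|\beta|!^2e^{-|v|^2/4}$. Integrating by parts about $c|z|^{1/2}$ times yields $|\hat F(z)|\le Ce^{-c|z|^{1/2}}$. As $\det H\le(\det P)^2$,
\[
|b(T,n)|^2\le\frac C{\det P}\exp\big(-c|P^{-1}(n-y)|^{1/2}\big).
\]
Because $P\succeq I$, for $R\ge1$ there are $O(R^d\det P)$ integer points with $|P^{-1}(n-y)|\le R$. Keep these, with $R=CL_A^2$. Summing over dyadic shells shows that the other coefficients of the tile have squared norm at most $Ce^{-c\sqrt R}$.

Compute each retained value of $\hat F$ by the trapezoidal rule with step $1/R$ on $|v|\le R$. This takes $L_A^{O(1)}$ operations. By Poisson summation and the decay of $F$ and $\hat F$, its error is at most $Ce^{-c\sqrt R}$.

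\emph{Choice of tiles.} Let $E=\{\omega:\omega^\top\Sigma\omega\le CL_A\}$. The Gaussian density $|f|^2$ has mass $O(\epsilon^2)$ outside $E$. It also has mass $O(\epsilon^2)$ on $|\omega|\le\epsilon^2/\sigma_1$, as one sees from its marginal along the first eigenvector. So we need only the tiles whose windows meet $E$, at the $O(L_A)$ scales
\[
\epsilon^2/(2\sigma_1)\le\lambda\le C\sqrt{L_A}/\sigma_1 .
\]
Fix $a$ and $\lambda$, and let $\omega_T$ be column $a$ of $M_T$. Then $|\omega_T|\le C\lambda$. If $\omega=M_Tu$ lies in the support of $\Psi_T$, then $\omega_T=\omega/u_a+O(\lambda\delta)$. Hence every tile that meets $E$ has $\omega_T\in\mathcal E$, where $\mathcal E$ is the ellipsoid with the axes of $\Sigma$ and semi-axes
\[
C\min\big(\lambda,\ \sqrt{L_A}/\sigma_l+\lambda\delta\big),\qquad l=1,\dots,d .
\]
Keep all tiles with $\omega_T\in\mathcal E$.

\emph{Counting.} The sets $\{M_Tu:1\le u_a\le2,\ 0\le u_l<1\ (l\ne a)\}$ are disjoint for distinct $k$. Each has volume $\lambda^d\delta^{d-1}$, and for kept tiles they lie in $3\mathcal E$. With $t_l=\lambda\sigma_l$, the number of kept tiles is thus at most
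\begin{equation}\label{eq:tiles}
L_A^{O(1)}\,\delta^{-(d-1)}\prod_{l=1}^d\min(1,\ t_l^{-1}+\delta).
\end{equation}
For a kept tile, write $\omega_T=\omega+O(\lambda\delta)$ with $\omega^\top\Sigma\omega\le CL_A$. Then $M_TM_T^\top\preceq2\omega\omega^\top+C\lambda^2\delta^2I$, and the matrix determinant lemma gives
\begin{equation}\label{eq:det}
(\det P)^2=\det\big(I+\Sigma^{1/2}M_TM_T^\top\Sigma^{1/2}\big)\le CL_A\prod_{l=1}^d(1+\delta t_l)^2 .
\end{equation}
Now $t_l\le C\sqrt{L_A}\,A$ and $\delta^2A=1$, so
\[
\min(1,\ t_l^{-1}+\delta)\,(1+\delta t_l)\le1+\delta+\delta^2t_l\le C\sqrt{L_A}.
\]
By \eqref{eq:tiles} and \eqref{eq:det}, we keep $\delta^{-(d-1)}L_A^{O(1)}=A^{(d-1)/2}L_A^{O(1)}$ coefficients in all. The errors within tiles then add up to $O(\epsilon)$, if the constant in $R$ is large enough.

Finally, the retained $k$ and $n$ are integer points of ellipsoids. Such points can be listed, one coordinate at a time, in time proportional to the volume of the unit neighborhood of the ellipsoid. The counts above, applied to constant dilates, bound these volumes too. \qed

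\section{Proofs of the lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The configuration.} Put $n=\lfloor N/2\rfloor$, $h=n^{-2/(d+1)}$ and $s=h/\log^2n$, so that $n^2s=n^\gamma/\log^2n$. Draw $x_1,\dots,x_n,y_1,\dots,y_n$ independently and uniformly from $[0,1]^d$. Writing $x=(x',x_d)$, define
\[
F(x,y)=x_d-y_d-x'\cdot y'=\ip{(x',x_d,1)}{(-y',1,-y_d)},\qquad F_{ij}=F(x_i,y_j).
\]
Call $(i,j)$ \emph{strong} if $|F_{ij}|\le s$, and \emph{weak} if $|F_{ij}|\le h$. With probability tending to one:
\begin{enumerate}
\item[(1)] there are at least $cn^2s$ strong pairs;
\item[(2)] $\sum_{i,j}(1+|F_{ij}|/s)^{-1}\le n^2s\log^2n$;
\item[(3)] no $t\times t$ block consists entirely of weak pairs, where $t=\lceil\log n\rceil$.
\end{enumerate}
A pair is strong with probability at least $cs$. Given either of its points, $F_{ij}$ has density at most one. So the number of strong pairs has variance $O(n^2s+n^3s^2)$, and (1) follows from Chebyshev's inequality. The sum in (2) has mean $O(n^2s\log n)$, so (2) follows from Markov's inequality.

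For (3), suppose such a block exists. Each of its $(d+1)\times(d+1)$ minors of $(F_{ij})$ is $O(h^{d+1})=O(n^{-2})$. In absolute value, such a minor is $d!^2$ times the product of the volumes of a simplex of $x$'s and a simplex of $y$'s. So in one of the two families of $t$ points, every simplex has volume $O(1/n)$. Take the largest of these simplices. The other $t-d-1$ points have barycentric coordinates in $[-1,1]$, so they lie in a region of volume $O(1/n)$ determined by it. The probability of this event is at most $2n^{d+1}C^t/(t-d-1)!$, which tends to zero.

Fix a configuration satisfying (1)--(3). Apply Lemma \ref{lem:points}(i) to $F\pm h$ on any block of size at most $M$. By (3), each resulting block of weak pairs has a side shorter than $t$. Hence, for every $p\in(\gamma,2)$,
\begin{equation}\label{eq:incidence}
\text{a block of size at most $M$ contains at most $CM^p\log n$ weak pairs.}
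\end{equation}

\emph{The instance.} Place a ball $\Sigma=s^2I$ at each $x_i$. Let $\vartheta_j$ be a unit normal to the hyperplane $F(\cdot,y_j)=0$. At the point $(0,y_{j,d})$ of this hyperplane, place a plate $\Sigma=s^2\vartheta_j\vartheta_j^\top+(I-\vartheta_j\vartheta_j^\top)$. If $N$ is odd, add one more ball anywhere.

We consider only the $n$ rows of the balls and the $n$ columns of the plates. There $\kappa_{ij}$ is a constant $\kappa\asymp s^{(d-1)/2}$, with $\kappa\ge1/n$ for large $n$. Also $c|F_{ij}|/s\le r_{ij}\le|F_{ij}|/s+C$. By the exponential decay of $\varphi$,
\begin{equation}\label{eq:gap}
\Kt_{ij}\ge c\kappa\ \text{ for strong pairs},\qquad|\Kt_{ij}|\le\kappa n^{-2}\ \text{ for pairs that are not weak.}
\end{equation}

\emph{Part (a).} Give each path the product of the absolute values of its coefficients. For a node $g$, let $v_g(j)$ be the sum over paths from input $j$ to $g$, and let $u_g(i)$ be the sum over paths from $g$ to output $i$. A path has at most $2H$ nodes, so (2) gives
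\[
\sum_g\|u_g\|_1\|v_g\|_1\le2H\sum_{i,j}W_{ij}\le C\Lambda\kappa\,n^2s\log^2n .
\]
Fix an integer $M\ge2$. Say that $j$ is \emph{heavy} at $g$ if $v_g(j)>\|v_g\|_1/M$, and that $i$ is heavy at $g$ if $u_g(i)>\|u_g\|_1/M$. Each input and each output is heavy at its own node. Charge $(i,j)$ to an edge $g\to g'$ if $j$ is heavy at $g$ and $i$ is heavy at $g'$. Each edge is charged at most $M^2$ pairs.

Suppose $(i,j)$ is not charged. On any path from $j$ to $i$, take the first node after the input at which $i$ is heavy, and let $g$ be its predecessor. Then $j$ is not heavy at $g$. So $g$ is not the input, and $i$ is not heavy at $g$ either. Writing $u_g',v_g'$ for the vectors with their heavy entries set to zero, we get $W_{ij}\le\sum_gu_g'(i)v_g'(j)$.

If $u_g\neq0$, then $u_g'/\|u_g\|_1$ is a convex combination of vectors $M^{-1}\mathbf 1_S$ with $|S|\le M$. The same holds for $v_g$. By \eqref{eq:incidence}, the sum of $u_g'(i)v_g'(j)$ over weak pairs is at most $CM^{p-2}\log n\,\|u_g\|_1\|v_g\|_1$. On strong pairs $W_{ij}\ge c\kappa$, by \eqref{eq:gap}. So the number of uncharged strong pairs is at most
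\[
C\Lambda M^{p-2}\,n^2s\log^3n .
\]
Take $p=(\gamma+2)/2$ and $M\asymp(\Lambda\log^3n)^{1/(2-p)}$ with a large constant. By (1), at least half of the strong pairs are then charged. The circuit therefore has at least $cn^2s/M^2$ edges.

\emph{Part (b).} Since $\gamma\le3/2$, \eqref{eq:incidence} shows that a block of size at most $M\le n$ has at most $TM^{3/2}$ weak pairs, where $T=Cn^{p-\gamma}\log n$. Let a block $I\times J$ of the partition contain $e>0$ strong pairs. Let $M$ be the size of a maximum matching among them. By K\"onig's theorem, $M$ rows and columns together cover them. Splitting the opposite sides into groups of at most $M$ gives
\[
e\le2T\sqrt M\,(|I|+|J|).
\]
Join two matched pairs $(i,j)$ and $(i',j')$ if $(i,j')$ or $(i',j)$ is weak. This graph has $M$ vertices and at most $TM^{3/2}$ edges. By Tur\'an's theorem, it has an independent set of size at least $\sqrt M/(3T)$. By \eqref{eq:gap}, the corresponding square submatrix of $\Kt$ is strictly diagonally dominant. Therefore
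\[
(|I|+|J|)\operatorname{rank}\Kt_{I\times J}\ge\frac e{6T^2}.
\]
Sum over the blocks and use (1). Since $p>\gamma$ was arbitrary, (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lowersparse}]
It suffices to find an instance with $O(A^d)$ sites that forces $cA^{d+(d-1)/2}$ nonzeros. For larger $N$, take as many translated copies as fit, add arbitrary balls, and apply the bound to the rows of each copy.

Place balls $\Sigma=I$ at the points of $h\Z^d$ with $|x|\le A$, where $h$ is a small constant. Let $\Theta$ be a $1/A$-separated set of unit vectors with $|\Theta|\asymp A^{d-1}$. For $\vartheta\in\Theta$ and integers $|k|\le A+d$, place a plate $\Sigma_\vartheta=\vartheta\vartheta^\top+A^2(I-\vartheta\vartheta^\top)$ at $k\vartheta$. (Coinciding sites can be separated by an arbitrarily small perturbation, which affects none of the estimates.)

Let $U$ consist of the rows of $B$ for the balls. Let $V$ consist of the $(d-1)$th forward differences in $k$ of the rows for the plates, for $|k|\le A$. The Gram matrices of $U$ and $V$ differ from their exact counterparts by $O(A^{-d})$ entrywise, hence by $O(1)$ in operator norm.

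\emph{Both matrices have bounded norm.} For $U$ this holds because the exact Gram matrix has bounded row sums. For $V$, first take $\varphi(r)=e^{-r^2/(2\chi^2)}$. Given coefficients $\alpha_{\vartheta,k}$, put
\[
P_\vartheta(t)=\sum_k\alpha_{\vartheta,k}e^{-\mathrm ikt},\qquad
e_\vartheta(\omega)=|1-e^{-\mathrm i\vartheta\cdot\omega}|^{d-1}e^{-\chi^2\omega^\top\Sigma_\vartheta\omega/2}.
\]
By \eqref{eq:gram} and the Cauchy--Schwarz inequality, the exact quadratic form is at most
\[
C\chi^dA^{d-1}\Big(\sup_\omega\sum_\vartheta e_\vartheta(\omega)\Big)\sum_\vartheta\int e_\vartheta(\omega)\,|P_\vartheta(\vartheta\cdot\omega)|^2\,d\omega .
\]
Since $\Theta$ is $1/A$-separated,
\[
\sum_\vartheta e_\vartheta(\omega)\le C\min(1,|\omega|)^{d-1}\Big(1+\frac1{\chi|\omega|}\Big)^{d-1}\le C(1+\chi^{-1})^{d-1}.
\]
By periodicity and Parseval's identity, each integral is at most $C(\chi A)^{-(d-1)}(1+\chi^{-1})\sum_k\alpha_{\vartheta,k}^2$. So the form is at most $C\chi(1+\chi^{-1})^d\|\alpha\|^2$. This bound is integrable against the mixing density in \eqref{eq:matern} when $2\nu>d-1$. Hence $\|U\|,\|V\|\le C$.

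\emph{The cross terms are large.} The entry of $\K$ between the ball at $x$ and the plate $(\vartheta,k)$ is
\[
\kappa\,\varphi\Big(\sqrt{\tfrac12(\vartheta\cdot x-k)^2+\tfrac{|x_\perp|^2}{1+A^2}}\Big),\qquad\kappa\asymp A^{-(d-1)/2},
\]
where $x_\perp$ is the component of $x$ orthogonal to $\vartheta$. The function $t\mapsto\varphi(|t|/\sqrt2)$ is positive and tends to zero, so its $(d-1)$th difference does not vanish identically. By continuity there are $t_0$ and $c\in(0,1/4)$ such that the differenced entry has absolute value at least $c\kappa$ whenever $|\vartheta\cdot x-k-t_0|\le c$ and $|x_\perp|\le cA$. If $h$ is small enough, $A$ is large and $|k|\le A/2$, this slab contains at least $c'A^{d-1}$ of the balls. Therefore
\[
\sum_{i,j}|(UV^\top)_{ij}|\ge c\,A^d\,A^{d-1}A^{-(d-1)/2}-O(A^d)\ge c'A^{d+(d-1)/2}.
\]

\emph{Conclusion.} Let $u,v$ be corresponding columns of $U$ and $V$, with $m$ and $m'$ nonzero entries. Their Euclidean norms are bounded, so $\|u\|_1\|v\|_1\le C\sqrt{mm'}\le C(m+m')$. Summing over columns, $\sum|(UV^\top)_{ij}|$ is at most $C$ times the number of nonzeros of $U$ and $V$ together. That number is at most $d$ times the number of nonzeros of $B$.
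\end{proof}

\end{document}
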